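# Optimality of Cumulative Orthogonal Matching Pursuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal Matching Pursuit and its variants add one index at a time to a support and refit by least squares. We determine the best possible number of iterations of such a scheme under a restricted isometry condition. We introduce a rule that selects an index once its accumulated squared correlations reach a fixed level. If $\delta_{s+k}<\sqrt{k/(s+k)}$, this rule recovers every $s$-sparse vector in fewer than $s+k$ iterations, and for arbitrary data it leaves a residual within a constant factor of the best $s$-term residual. Thus $n_*=\lfloor s/(1-\delta^2)\rfloor$ iterations suffice whenever $\delta_{n_*+1}\le\delta<1$. For $s\ge3$, this number is exactly optimal among deterministic rules that read the Gram matrix only on its diagonal and in the selected columns. The familiar rules do not attain it: for fixed $\delta$ and large $s$, the classical and pure rules can need about $s/(1-\delta)$ iterations, and the weak rule with parameter $\rho$ about $s/(\rho^2(1-\delta))$.

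## 1 Introduction and Main Results

Our subject is the recovery of an $s$-sparse vector $\mathbf x\in\mathbb C^N$ from $\mathbf y=A\mathbf x+\mathbf e\in\mathbb C^m$ by algorithms that enlarge a candidate support one index at a time. Foucart [7] gathered them under the name Generic Orthogonal Matching Pursuit. Starting from $S^0=\emptyset$ and $\mathbf x^0=0$, they iterate

$$
S^{n+1}=S^n\cup\{j^{n+1}\},\qquad \mathbf x^{n+1}=\operatorname{argmin}\{\|\mathbf y-A\mathbf z\|_2,\ \operatorname{supp}(\mathbf z)\subseteq S^{n+1}\}, \tag{1}
$$

and they differ only in the rule that produces $j^{n+1}$. Write $\mathbf a_1,\dots,\mathbf a_N$ for the columns of $A$, and

$$\mathbf c^n:=A^*(\mathbf y-A\mathbf x^n)$$

for the vector of correlations, which vanishes on $S^n$ by the normal equations. Three rules are studied in [7].

- The *classical* rule maximizes $|c^n_j|$.
- The *weak* rule with parameter $0<\rho\le1$ accepts any index with $|c_j^n|\ge\rho\|\mathbf c^n\|_\infty$.
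- The *pure* rule, also called orthogonal least squares or forward regression, maximizes $|c^n_j|/\operatorname{dist}(\mathbf a_j,\operatorname{span}\{\mathbf a_i,i\in S^n\})$ over $j\notin S^n$.

Guarantees are expressed through the restricted isometry constant $\delta_n$, which is the maximum of $\|A_V^*A_V-I\|_{2\to2}$ over all submatrices $A_V$ with at most $n$ columns. Mo [13] proved that the classical rule succeeds in $s$ iterations when $\delta_{s+1}<1/\sqrt{s+1}$, and that this condition is sharp. Zhang [17] showed that it succeeds in $30s$ iterations when $\delta_{31s}<1/3$. Foucart [7] treated the pure rule and the weak rule, obtaining for the latter $2rs$ iterations when $\delta_{(1+3r)s}\le1/6$, where $r=\lceil3/\rho^2\rceil$; see also [4]. For small restricted isometry constants, Wang and Shim [16] lowered the count for the classical rule to $\lceil2.8s\rceil$, and Livshitz and Temlyakov [12] reached $(1+\varepsilon)s$ for random signals. For $\ell_1$-minimization, by comparison, the sharp condition is known: Cai and Zhang [3] showed that it is $\delta_{ts}<\sqrt{(t-1)/t}$ for $t\ge4/3$.

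Each of these greedy results fixes a rule and analyzes it. We ask instead which rule is best. Some restriction is needed, since otherwise a rule could find the support by exhaustive search and then list it. Call a rule *correlation-driven* if $j^{n+1}$ is a deterministic function of

$$\|\mathbf y\|_2,\qquad \|\mathbf a_1\|_2,\dots,\|\mathbf a_N\|_2,\qquad A^*\mathbf y,\qquad A^*\mathbf a_{j^1},\dots,A^*\mathbf a_{j^n}.$$

The function may be arbitrarily expensive, and it may be tailored to $s$ and to a bound on the restricted isometry constants. These data determine $\mathbf c^0,\dots,\mathbf c^n$ and the distances used by the pure rule. The class therefore contains the classical and pure rules, with any fixed way of breaking ties. All its members face the following barrier.

**Theorem 1.** *Let $s\ge3$ and $k\ge1$. For every correlation-driven rule, there are a matrix $A\in\mathbb R^{(s+k)\times(s+k)}$ with columns of equal norm and $\delta_{s+k}=\sqrt{k/(s+k)}$, and an $s$-sparse vector $\mathbf x$, such that the first $k$ indices selected from $\mathbf y=A\mathbf x$ lie outside $\operatorname{supp}(\mathbf x)$, and $\mathbf x^n\ne\mathbf x$ for all $n<s+k$.*

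For restricted isometry constant $\delta$, this barrier lies at about $s/(1-\delta^2)$ iterations. The three rules above stay well away from it.

**Theorem 2.** *Let $0<\rho\le1$, $0<\delta<1$, and $\lambda<1/(\rho^2(1-\delta))$. For every sufficiently large $s$, there are a real matrix $A$ with $\ell_2$-normalized columns and all restricted isometry constants at most $\delta$, an $s$-sparse vector $\mathbf x$, and a run of the weak rule with parameter $\rho$ on $\mathbf y=A\mathbf x$, such that $\mathbf x^n\neq\mathbf x$ for all $n\le\lambda s$. If $\rho=1$, the classical and pure rules both perform these iterations, without ties.*

In particular, the factor $1/\rho^2$ in [7] cannot be removed by taking $\delta$ to be a smaller constant. Theorems 1 and 2 are proved in Section 3.

Our main result is that the barrier of Theorem 1 is attained exactly by a rule that remembers past correlations. It keeps a score $v_j^n\in[0,1]$ for each index.

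> **Cumulative Orthogonal Matching Pursuit** with parameter $0<\rho\le1$
>
> *Input:* $A$ and $\mathbf y$.
>
> *Initialization:* $S^0=\emptyset$, $\mathbf x^0=0$, $\mathbf v^0=0$.
>
> *Iteration:* while $\mathbf c^n\ne0$, choose $\tau_n\ge0$ and $j^{n+1}\notin S^n$ so that the new scores $v^{n+1}_j:=v^n_j+\tau_n|c^n_j|^2$ satisfy
> $$\max_{1\le j\le N}v_j^{n+1}\le1\qquad\text{and}\qquad v^{n+1}_{j^{n+1}}\ge\rho^2, \tag{2}$$
> and then perform the update (1).
>
> *Output:* the sequence $(\mathbf x^n)$, continued as a constant once $\mathbf c^n=0$.

One choice satisfying (2), even with $\rho=1$, is

$$
\tau_n=\min_{j:\,c^n_j\ne0}\frac{1-v_j^n}{|c_j^n|^2},\qquad j^{n+1}=\text{the first index attaining this minimum}. \tag{3}
$$

Rule (3) maximizes $|c_j^n|/\sqrt{1-v_j^n}$, so it has the form of the pure rule with a different denominator. It is correlation-driven, requires no knowledge of $s$, $\delta$, or $\mathbf e$, and adds only $O(N)$ operations to a classical iteration. The parameter $\rho$ allows weak selection: with the same $\tau_n$, an index whose ratio is at least $\rho$ times the maximum satisfies (2).

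In the next statement, $\overline S$ is the complement of $S$, and $\sigma_s(\mathbf x)_p$ is the $\ell_p$-distance from $\mathbf x$ to the set of $s$-sparse vectors. The columns of $A$ need not be normalized.

**Theorem 3.** *Let $s,k\ge1$ and $0<\rho\le1$, and suppose that $A\in\mathbb C^{m\times N}$ satisfies*

$$
\delta:=\delta_{s+k}<\delta_*:=\sqrt{\frac{\rho^2k}{s+\rho^2k}}. \tag{4}
$$

*For $\mathbf x\in\mathbb C^N$ and $\mathbf e\in\mathbb C^m$, let $(\mathbf x^n)$ be any sequence produced from $\mathbf y=A\mathbf x+\mathbf e$ by Cumulative Orthogonal Matching Pursuit with parameter $\rho$, and put $\bar n:=s+k-1$.*

*If $\mathbf x$ is $s$-sparse and $\mathbf e=0$, then $\mathbf x^{\bar n}=\mathbf x$, and fewer than $k$ indices outside $\operatorname{supp}(\mathbf x)$ are selected. In general, for every index set $S$ with $\operatorname{card}(S)\le s$,*

$$
\|\mathbf y-A\mathbf x^{\bar n}\|_2\le\frac{1+\delta_*}{\delta_*-\delta}\,\|A\mathbf x_{\overline S}+\mathbf e\|_2. \tag{5}
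$$

*If also $\delta_{2s+k}<1$, then, with $C$ depending only on $\delta_*-\delta$ and $\delta_{2s+k}$,*

$$
\|\mathbf x-\mathbf x^{\bar n}\|_2\le C\Big(\sigma_s(\mathbf x)_2+\frac{\sigma_s(\mathbf x)_1}{\sqrt s}+\|\mathbf e\|_2\Big). \tag{6}
$$

For $\rho=1$, condition (4) is Mo's condition when $k=1$, and it is the condition of Cai and Zhang when $s+k=ts$. For instance, $\delta_{2s}<1/\sqrt2$ gives recovery in fewer than $2s$ iterations. Under Zhang's hypothesis, exact recovery takes at most $9s/8$ iterations instead of $30s$. Under Foucart's, it takes at most $s+s/(35\rho^2)$ instead of $2\lceil3/\rho^2\rceil s$. For fixed $\rho$, the proportion of wrong selections tends to zero with $\delta$, whereas Theorem 2 shows that this fails for the weak rule with any $\rho<1$.

Theorems 1 and 3 together answer our question for every $\delta$.

**Corollary 4.** *Let $s\ge3$, $0<\delta<1$, and*

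$$n_*:=\Big\lfloor\frac{s}{1-\delta^2}\Big\rfloor.$$

*Rule (3) recovers every $s$-sparse vector $\mathbf x$ from $A\mathbf x$ within $n_*$ iterations, for every matrix with $\delta_{n_*+1}\le\delta$. No correlation-driven rule guarantees recovery within $n_*-1$ iterations, even for matrices whose restricted isometry constants are all at most $\delta$.*

With more iterations, the constant in (5) can be replaced by one. We prove this for a general objective $f:\mathbb C^N\to\mathbb R$, differentiable in the real sense, with gradients taken for the inner product $\Re\langle\cdot,\cdot\rangle$. The algorithm now lets $\mathbf x^n$ minimize $f$ among vectors supported on $S^n$, and uses $\mathbf c^n:=-\frac12\nabla f(\mathbf x^n)$. The earlier setting is the case $f(\mathbf z)=\|\mathbf y-A\mathbf z\|_2^2$.

**Theorem 5.** *Let $n,s\ge1$ and $0<\alpha\le\beta$, and put $\kappa:=\beta/\alpha$. Suppose that*

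$$
\alpha\|\mathbf z-\mathbf u\|_2^2\le f(\mathbf z)-f(\mathbf u)-\Re\langle\nabla f(\mathbf u),\mathbf z-\mathbf u\rangle\le\beta\|\mathbf z-\mathbf u\|_2^2 \tag{7}
$$

*whenever $\operatorname{card}(\operatorname{supp}(\mathbf u)\cup\operatorname{supp}(\mathbf z))\le n+s$. Then Cumulative Orthogonal Matching Pursuit with parameter $\rho$ satisfies, for every $s$-sparse $\mathbf x$ with $f(\mathbf x)\le f(0)$,*

$$
f(\mathbf x^n)-f(\mathbf x)\le\max\Big\{0,\,1-\frac{\rho^2n}{\kappa s}\Big\}\,\big(f(0)-f(\mathbf x)\big). \tag{8}
$$

*In particular, if $n\ge\kappa s/\rho^2$, then $f(\mathbf x^n)$ is at most the minimum of $f$ over all $s$-sparse vectors.*

The standard estimate for the classical rule has a factor of the form $\exp(-n/(\kappa s))$ in place of the maximum in (8), see [15]. Sparsity $O(\kappa s)$, up to an arbitrarily small additive error in the objective, was obtained by thresholding methods in [1, 11]. We show in Section 3 that, for $\rho=1$, no correlation-driven rule can replace $\kappa s$ in (8) by less than $\kappa(s-1)+1$.

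The algorithm has several precedents. In the greedy inverse scale space method of Moeller and Zhang [14], a close relative of least angle regression [6], an index enters when the integral of its *signed* correlation reaches one in modulus. Sums of squared gradient entries determine the step sizes of AdaGrad [5]. The device of charging each element until its budget is spent comes from the covering algorithm of Bar-Yehuda and Even [2]. What is specific here is the use of squared correlations as charges, which turns an $\ell_2$-estimate at a single iteration into a count of wrong indices without any loss.

## 2 Sparse Recovery via Cumulative Orthogonal Matching Pursuits

We prove Theorem 3, Corollary 4, and Theorem 5. The selection rule enters only through the following lemma.

**Lemma 6.** *Suppose that $n$ iterations obeying (2) have been performed. Let $U\subseteq S^n$ be nonempty, and let $S$ be any index set with $\operatorname{card}(S)\le s$. Then there is an $\ell<n$ such that*

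$$
\|\mathbf c^\ell_U\|_2^2\ge\frac{\rho^2\operatorname{card}(U)}{s}\,\|\mathbf c^\ell_S\|_2^2. \tag{9}
$$

*Proof.* Scores never decrease and never exceed one, and each selected index has score at least $\rho^2$. Therefore

$$
\sum_{\ell<n}\tau_\ell\|\mathbf c_U^\ell\|_2^2=\sum_{j\in U}v_j^n\ge\rho^2\operatorname{card}(U),
\qquad
\sum_{\ell<n}\tau_\ell\|\mathbf c_S^\ell\|_2^2=\sum_{j\in S}v_j^n\le s.
$$

It follows that

$$
\sum_{\ell<n}\tau_\ell\Big(\|\mathbf c_U^\ell\|_2^2-\frac{\rho^2\operatorname{card}(U)}{s}\|\mathbf c_S^\ell\|_2^2\Big)\ge0.
$$

The weights $\tau_\ell$ are nonnegative and not all zero, so one of the expressions in parentheses is nonnegative. $\square$

Next we show that, when $U$ consists of wrong indices, (9) forces the iterate to be accurate. The hypothesis is an approximate invertibility condition of the kind used in [8]. It does not require the correlations to come from a linear model.

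**Proposition 7.** *Let $\mathbf x$ be supported on a set $S$ with $\operatorname{card}(S)\le s$. Let the sets $S^n$ be generated by (2), until $\mathbf c^n=0$, from vectors $\mathbf c^n$ that vanish on $S^n$, and let each $\mathbf x^n$ be supported on $S^n$. With $\delta_*$ as in (4), suppose that $0\le\delta<\delta_*$ and $\eta\ge0$ satisfy*

$$
\|\mathbf c^n_V-(\mathbf x-\mathbf x^n)\|_2\le\delta\|\mathbf x-\mathbf x^n\|_2+\eta \tag{10}
$$

*for every $n$ and every $V\supseteq S\cup S^n$ with $\operatorname{card}(V)\le s+k$. Then there is an $\ell\le s+k-1$ such that*

$$
\operatorname{card}(S^\ell\setminus S)<k\qquad\text{and}\qquad\|\mathbf x-\mathbf x^\ell\|_2\le\frac{\eta}{\delta_*-\delta}.
$$

*Proof.* The process halts after at most $N$ iterations. Suppose first that it halts at an iteration $\ell$ with fewer than $k$ selected indices outside $S$. Then $\ell\le s+k-1$ and $\mathbf c^\ell=0$. Inequality (10) with $V=S\cup S^\ell$ gives $\|\mathbf x-\mathbf x^\ell\|_2\le\eta/(1-\delta)$, which suffices because $\delta_*<1$.

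Otherwise, let $n\le s+k$ be the first iteration at which $W:=S^n\setminus S$ has $k$ elements. Put $V:=S\cup W$ and $\theta:=\rho^2k/s$. Lemma 6 provides an $\ell<n$ such that

$$\|\mathbf c^\ell_W\|_2^2\ge\theta\|\mathbf c_S^\ell\|_2^2.$$

By the choice of $n$, we have $\operatorname{card}(S^\ell\setminus S)<k$.

Write $\mathbf c:=\mathbf c^\ell$, $\mathbf h:=\mathbf x-\mathbf x^\ell$, and $T:=S\setminus S^\ell$. The set $V$ is the disjoint union of $S^\ell$, $T$, and $W\setminus S^\ell$. The vector $\mathbf c$ vanishes on the first of these sets, and $\mathbf h$ is supported on the first two. Hence

$$
\begin{aligned}
\|\mathbf c_V-\mathbf h\|_2^2
&=\|\mathbf h_{S^\ell}\|_2^2+\|\mathbf c_T-\mathbf h_T\|_2^2+\|\mathbf c_W\|_2^2\\
&\ge\|\mathbf h_{S^\ell}\|_2^2+\|\mathbf c_T-\mathbf h_T\|_2^2+\theta\|\mathbf c_T\|_2^2\\
&=\|\mathbf h_{S^\ell}\|_2^2+\frac{\theta}{1+\theta}\|\mathbf h_T\|_2^2+(1+\theta)\Big\|\mathbf c_T-\frac{\mathbf h_T}{1+\theta}\Big\|_2^2\\
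&\ge\frac{\theta}{1+\theta}\|\mathbf h\|_2^2=\delta_*^2\|\mathbf h\|_2^2.
\end{aligned}
$$

Comparison with (10) gives $\delta_*\|\mathbf h\|_2\le\delta\|\mathbf h\|_2+\eta$, which is the claim. $\square$

*Proof of Theorem 3.* Fix $S$ with $\operatorname{card}(S)\le s$ and set $\mathbf e':=A\mathbf x_{\overline S}+\mathbf e$. If $V\supseteq S\cup S^n$ has at most $s+k$ elements, then

$$
\mathbf c^n_V-(\mathbf x_S-\mathbf x^n)=(A_V^*A_V-I)(\mathbf x_S-\mathbf x^n)+A_V^*\mathbf e'.
$$

So (10) holds for the vector $\mathbf x_S$ with $\eta=\sqrt{1+\delta}\,\|\mathbf e'\|_2$. Proposition 7 gives an $\ell\le\bar n$ with $\operatorname{card}(S^\ell\setminus S)<k$ and

$$
\|\mathbf x_S-\mathbf x^\ell\|_2\le\frac{\sqrt{1+\delta}}{\delta_*-\delta}\|\mathbf e'\|_2.
$$

If $S=\operatorname{supp}(\mathbf x)$ and $\mathbf e=0$, then $\mathbf x^\ell=\mathbf x$ and the algorithm halts. This proves the first assertion.

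In general, the residual norms do not increase and $\mathbf x_S-\mathbf x^\ell$ is $(s+k)$-sparse. Thus

$$
\|\mathbf y-A\mathbf x^{\bar n}\|_2\le\|\mathbf y-A\mathbf x^\ell\|_2\le\sqrt{1+\delta}\,\|\mathbf x_S-\mathbf x^\ell\|_2+\|\mathbf e'\|_2\le\frac{1+\delta_*}{\delta_*-\delta}\|\mathbf e'\|_2,
$$

which is (5).

For (6), let $S$ index $s$ entries of $\mathbf x$ of largest modulus. Since $\mathbf x_S-\mathbf x^{\bar n}$ is $(2s+k)$-sparse,

$$
\|\mathbf x-\mathbf x^{\bar n}\|_2\le\sigma_s(\mathbf x)_2+\frac{\|\mathbf y-A\mathbf x^{\bar n}\|_2+\|\mathbf e'\|_2}{\sqrt{1-\delta_{2s+k}}}.
$$

Split $\mathbf x_{\overline S}$ into blocks of $s$ entries in order of decreasing modulus. The first block has $\ell_2$-norm at most $\sigma_s(\mathbf x)_2$. Each later block has $\ell_2$-norm at most $s^{-1/2}$ times the $\ell_1$-norm of its predecessor. Therefore

$$
\|\mathbf e'\|_2\le\sqrt{1+\delta}\,\Big(\sigma_s(\mathbf x)_2+\frac{\sigma_s(\mathbf x)_1}{\sqrt s}\Big)+\|\mathbf e\|_2.
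$$

The last two estimates and (5) imply (6). $\square$

*Proof of Corollary 4.* For $k:=n_*+1-s\ge1$, we have $s+k>s/(1-\delta^2)$, that is, $\delta^2<k/(s+k)$. Theorem 3 then gives recovery within $n_*$ iterations. The lower bound is immediate if $n_*=s$. If $n_*>s$, apply Theorem 1 with $k:=n_*-s$, for which $k/(s+k)\le\delta^2$. $\square$

*Proof of Theorem 5.* The lower bound in (7) ensures that the minimizers $\mathbf x^\ell$, $\ell\le n$, exist, and $\mathbf c^\ell$ vanishes on $S^\ell$ by optimality. We may assume that $f(\mathbf x^n)>f(\mathbf x)$. Let $S:=\operatorname{supp}(\mathbf x)$. For $\ell<n$, the lower bound in (7) gives

$$
0<f(\mathbf x^\ell)-f(\mathbf x)\le2\Re\langle\mathbf c_S^\ell,\mathbf x-\mathbf x^\ell\rangle-\alpha\|\mathbf x-\mathbf x^\ell\|_2^2\le\frac{\|\mathbf c^\ell_S\|_2^2}{\alpha}.
$$

In particular, the algorithm does not halt before iteration $n$. The vector $\mathbf z:=\mathbf x^\ell+\mathbf c^\ell_{S^n}/\beta$ is supported on $S^n$, so the upper bound in (7) gives

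$$
f(\mathbf x^n)\le f(\mathbf z)\le f(\mathbf x^\ell)-\frac{\|\mathbf c^\ell_{S^n}\|_2^2}{\beta}.
$$

Take the $\ell$ supplied by Lemma 6 for $U=S^n$. These two estimates and (9) yield

$$
f(\mathbf x^\ell)-f(\mathbf x^n)\ge\frac{\rho^2n}{\kappa s}\big(f(\mathbf x^\ell)-f(\mathbf x)\big),
$$

that is,

$$
f(\mathbf x^n)-f(\mathbf x)\le\Big(1-\frac{\rho^2n}{\kappa s}\Big)\big(f(\mathbf x^\ell)-f(\mathbf x)\big).
$$

Since $0<f(\mathbf x^\ell)-f(\mathbf x)\le f(0)-f(\mathbf x)$, inequality (8) follows. $\square$

## 3 Lower Bounds for Generic, Weak, and Pure OMP under RIP

It remains to prove Theorems 1 and 2. We write $\mathbf 1$ for an all-ones vector, $\mathbf 1_S$ for the indicator vector of a set $S$, and $\mathbf e_j$ for the standard basis vectors. The first proof uses a family of problems that look identical as long as only wrong indices are selected.

*Proof of Theorem 1.* Put $N:=s+k$. For a set $S$ of size $s$ with complement $W$, define

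$$
G:=\frac{\mathbf 1\mathbf 1^\top}{N}+I_W+\frac{s}{s-1}\Big(I_S-\frac{\mathbf 1_S\mathbf 1_S^\top}{s}\Big),
$$

where $I_S$ and $I_W$ are the coordinate projections. The space $\mathbb R^N$ splits into three invariant subspaces of $G-I$.

- On the vectors supported on $W$ with zero sum, $G-I$ vanishes.
- On the vectors supported on $S$ with zero sum, $G-I$ is multiplication by $1/(s-1)$. Since $s\ge3$, we have $1/(s-1)\le1/\sqrt{s+1}\le\sqrt{k/N}$.
- On $\operatorname{span}\{\mathbf 1_S,\mathbf 1_W\}$, $G-I$ is the difference of the orthogonal projections onto $\mathbf 1$ and onto $\mathbf 1_S$. Its eigenvalues are plus and minus the sine of the angle between these vectors, namely $\pm\sqrt{k/N}$.

Hence $A:=G^{1/2}$ has $\delta_{s+k}=\sqrt{k/(s+k)}$. For $\mathbf x:=\mathbf 1_S$ and $\mathbf y:=A\mathbf x$, we compute

$$
\|\mathbf y\|_2^2=\frac{s^2}{N},\qquad\|\mathbf a_j\|_2^2=1+\frac1N\ \text{ for all }j,\qquad A^*\mathbf y=\frac sN\mathbf 1,\qquad A^*\mathbf a_j=\mathbf e_j+\frac{\mathbf 1}{N}\ \text{ for }j\notin S.
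$$

None of these values depends on $S$. Run the rule for $k$ iterations on these data, supplying $\mathbf e_j+\mathbf 1/N$ whenever it selects $j$. Then choose $S$ among the indices that it has not selected. On the problem associated with this $S$, the rule receives the same data and makes the same $k$ selections, all outside $S$. At least $s$ further iterations are needed before $S\subseteq S^n$. $\square$

**Remark.** The columns above can be normalized at the cost of increasing $\delta_{s+k}$ by at most $1/(s+k)$.

The same argument shows that Theorem 5 is nearly optimal for least squares. Take $N:=n+s$ and

$$
G:=d\,I_W+\beta I_S-\frac{\beta-\alpha}{s}\mathbf 1_S\mathbf 1_S^\top,\qquad d:=\beta-\frac{\beta-\alpha}{s}.
$$

The spectrum of $G$ lies in $[\alpha,\beta]$, and all its diagonal entries equal $d$. For $A:=G^{1/2}$ and $\mathbf y:=A^{-1}\mathbf 1$, we have $\|\mathbf y\|_2^2=n/d+s/\alpha$, $A^*\mathbf y=\mathbf 1$, and $A^*\mathbf a_j=d\,\mathbf e_j$ for $j\notin S$. So $S$ can be chosen to avoid the first $n$ selections of any correlation-driven rule. These selections reduce $\|\mathbf y-A\mathbf z\|_2^2$ by at most $n/d$, whereas the vector $\mathbf 1_S/\alpha$ reduces it by $s/\alpha$. The ratio of these two numbers is $n/(\kappa(s-1)+1)$.

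Theorem 2 exploits the fact that the Cholesky factor of a large matrix close to the identity need not be close to the identity. This phenomenon is familiar from the logarithmic growth of triangular truncation [9] and from the similarity theory of nests [10]. We need a version in which the partial sums along a row follow a prescribed curve.

**Lemma 8.** *Let $\zeta:[0,1]\to\mathbb C$ be continuous with $\zeta(0)=1$, and let $\varepsilon>0$. There is a polynomial $\Gamma(z)=1+\gamma_1z+\dots+\gamma_dz^d$ such that*

$$\Gamma(1)=\zeta(1),\qquad\sum_{\ell\ge1}|\gamma_\ell|^2\le\varepsilon^2,$$

*and such that all values $\Gamma(z)$ with $|z|\le1$, and all partial sums $1+\gamma_1+\dots+\gamma_K$ with $K\ge0$, lie within distance $\varepsilon$ of $\zeta([0,1])$.*

*Proof.* By the Weierstrass theorem, followed by an affine correction that restores the endpoint values, we may assume that $\zeta$ is a polynomial. Let $H_D:=\sum_{\ell=1}^D1/\ell$, with $H_0:=0$, and set

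$$
\varphi(z):=\frac1{H_D}\sum_{\ell=1}^D\frac{z^\ell}{\ell},\qquad\Gamma:=\zeta\circ\varphi.
$$

Then $\Gamma(0)=1$ and $\Gamma(1)=\zeta(1)$. We verify the other properties for large $D$.

Since $|\varphi|\le1$ on the unit circle, Parseval's identity shows that the coefficients of each power $\varphi^r$, $r\ge1$, have $\ell_2$-norm at most that of the coefficients of $\varphi$, which is less than $2/H_D$. Hence $\sum_{\ell\ge1}|\gamma_\ell|^2\to0$ as $D\to\infty$.

For $0<|\omega|\le\pi$, let $K:=\min\{D,\lfloor1/|\omega|\rfloor\}$. Then

$$
\Big|\sum_{\ell\le K}\frac{e^{\mathrm i\ell\omega}-1}{\ell}\Big|\le K|\omega|\le1,
\qquad
\Big|\sum_{K<\ell\le D}\frac{e^{\mathrm i\ell\omega}}{\ell}\Big|\le\pi.
$$

Indeed, the second sum is empty if $K=D$, and otherwise summation by parts bounds it by $\pi/((K+1)|\omega|)\le\pi$. Thus $\varphi$ maps the unit circle into the $(1+\pi)/H_D$-neighborhood of $[0,1]$. This neighborhood is convex, so by the Poisson formula it contains the image of the closed unit disk. The assertion about the values of $\Gamma$ follows from the uniform continuity of $\zeta$ on that disk.

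Finally, for any $K\ge0$, let $\Phi(K)\in[0,1]$ be the sum of the coefficients of $\varphi$ up to degree $K$. These coefficients are nonnegative, so the corresponding sum for $\varphi^r$ lies between $\Phi(\lfloor K/r\rfloor)^r$ and $\Phi(K)^r$. Moreover, $\Phi(K)-\Phi(\lfloor K/r\rfloor)\le r/H_D$. By linearity,

$$1+\gamma_1+\dots+\gamma_K=\zeta(\Phi(K))+O(1/H_D)$$

uniformly in $K$, with a constant depending only on $\zeta$. $\square$

*Proof of Theorem 2.* We may assume that $\lambda\ge1/\rho^2$. Fix integers $p>t\ge1$ with $\lambda<p/t<1/(\rho^2(1-\delta))$, and set

$$
\mu:=\frac{t}{\rho^2p}\in(1-\delta,1),\qquad w:=\sqrt t+\mathrm i\sqrt{p-t}.
$$

We shall make the algorithm select consecutive blocks of $p$ columns, each containing only $t$ correct ones.

*The curve.* Let $J:\mathbb C\to\mathbb R^p$ send $a+\mathrm ib$ to the vector whose first $t$ entries equal $a/\sqrt t$ and whose other entries equal $b/\sqrt{p-t}$. This map is a real-linear isometry with $J(w)=\mathbf 1$. For $\gamma\in\mathbb C$, let $[\gamma]$ be the real $p\times p$ matrix that maps $J(\xi)$ to $J(\gamma\xi)$ and vanishes on $J(\mathbb C)^\perp$. It has operator norm $|\gamma|$ and transpose $[\bar\gamma]$.

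Choose $\zeta$ so that $\zeta w$ first moves radially from $w$ to $\sqrt\mu\,w$, and then turns about the origin, inside the first quadrant, until it reaches $\sqrt{\mu p}=\sqrt t/\rho$. Along this path the real part stays in $[0,\sqrt t/\rho]$ and the imaginary part stays in $[0,\sqrt{p-t}]$. Consequently,

$$
\sqrt\mu\le|\zeta|\le1,\qquad\|J(\zeta w)\|_\infty\le\frac1\rho,\qquad\overline{\zeta(1)}=\sqrt{\mu/p}\;w. \tag{11}
$$

Let $\varepsilon>0$ be small, and take $\Gamma$ from Lemma 8 with $\varepsilon^2$ in place of $\varepsilon$. Below, the constants in $O(\cdot)$ depend only on $p$, $t$, and $\rho$.

*A triangular matrix.* For an integer $B>d$, put $M:=Bp$. Let $R\in\mathbb R^{M\times M}$ be block lower triangular, with identity blocks on the diagonal and blocks $[\gamma_\ell]$ on the $\ell$th subdiagonal, where $\gamma_\ell:=0$ for $\ell>d$. Every row of $R-I$ has $\ell_2$-norm at most $\varepsilon^2$.

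On $J(\mathbb C)^B\cong\mathbb C^B$, the matrix $R$ acts as the lower triangular Toeplitz matrix with symbol $\Gamma$. On the orthogonal complement it acts as the identity. A lower triangular Toeplitz matrix is a compression of multiplication by its symbol on the Hardy space $H^2$, so its norm is at most the supremum of the modulus of that symbol on the disk. The inverse of our Toeplitz matrix has symbol $1/\Gamma$. By (11) and Lemma 8, the singular values of $R$ therefore lie in $[\sqrt\mu-\varepsilon^2,1+\varepsilon^2]$.

Write $\mathbf 1_{\ge i}$ for the indicator vector of $\{i,\dots,M\}$. Up to and including the block containing $i$, the entries of $R\mathbf 1_{\ge i}$ are zeros and ones. The block located $K\ge1$ places later equals

$$J\big((1+\gamma_1+\dots+\gamma_{K-1})w\big)+[\gamma_K]\mathbf z$$

for some $\mathbf z\in\{0,1\}^p$. Hence $\|R\mathbf 1_{\ge i}\|_\infty\le1/\rho+O(\varepsilon^2)$.

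To create a strict margin, set $L:=R(I-\varepsilon Z)$, where $Z$ is the shift defined by $Z\mathbf e_j=\mathbf e_{j+1}$ for $j<M$ and $Z\mathbf e_M=0$. The matrix $L$ is lower triangular with unit diagonal, and the rows of $L-I$ have norm $O(\varepsilon)$. Since

$$L\mathbf 1_{\ge i}=(1-\varepsilon)R\mathbf 1_{\ge i}+\varepsilon R\mathbf e_i,$$

we obtain

$$
(L\mathbf 1_{\ge i})_i=1,\qquad|(L\mathbf 1_{\ge i})_j|\le\frac{1-\varepsilon}{\rho}+O(\varepsilon^2)\quad\text{for }j>i. \tag{12}
$$

*The sparse vector.* Let $\mathbf u\in\mathbb R^M$ have all its blocks equal to $J(\sqrt{p/\mu})/(1-\varepsilon)$. It has $Bt$ nonzero entries. By the last identity in (11), all blocks of $R^\top\mathbf u$, except possibly the last $d$, equal $\mathbf 1/(1-\varepsilon)$. Thus

$$\mathbf b:=\mathbf 1-L^\top\mathbf u=\mathbf 1-(I-\varepsilon Z^\top)R^\top\mathbf u$$

vanishes outside its last $dp+1$ entries, and these entries do not depend on $B$. Fix an integer $q\ge1$, independent of $B$, with $2\|\mathbf b\|_1\le\varepsilon^2\sqrt q$. Define

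$$
\widetilde A:=\begin{bmatrix}L^\top&\frac2q\,\mathbf b\mathbf 1^\top\\0&I_q\end{bmatrix},\qquad
\widetilde{\mathbf x}:=\begin{bmatrix}\mathbf u\\ \frac12\mathbf 1\end{bmatrix},\qquad
\mathbf y:=\widetilde A\widetilde{\mathbf x}=\begin{bmatrix}\mathbf 1\\ \frac12\mathbf 1\end{bmatrix}.
$$

The upper right block has operator norm at most $\varepsilon^2$. So the singular values of $\widetilde A$ lie in $[\sqrt\mu-O(\varepsilon),1+O(\varepsilon)]$, and its column norms lie in $[1,1+O(\varepsilon^2)]$. Normalize the columns to obtain $A$, and rescale the entries of $\widetilde{\mathbf x}$ to obtain a $(Bt+q)$-sparse vector $\mathbf x$ with $A\mathbf x=\mathbf y$. Since $\mu>1-\delta$, all restricted isometry constants of $A$ are at most $\delta$ when $\varepsilon$ is small enough.

*The run.* Suppose that the indices $1,\dots,i-1$ have been selected, where $i\le M$. The matrix $\widetilde A$ is upper triangular with unit diagonal, so these columns span the first $i-1$ coordinate vectors. The residual is therefore $(\mathbf 1_{\ge i},\frac12\mathbf 1)$. Its correlations with the columns $i,\dots,M$ of $\widetilde A$ are described by (12). Its correlations with the last $q$ columns have modulus at most $\frac12+\varepsilon^2$.

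For each unselected column of $\widetilde A$, both its norm and its distance to the selected span lie in $[1,1+O(\varepsilon^2)]$. Whichever of these two quantities we divide by, the index $i$ receives a value at least $1-O(\varepsilon^2)$, while every other index receives a value at most $(1-\varepsilon)/\rho+O(\varepsilon^2)$. For $\varepsilon$ small enough, the weak rule may therefore select $i$. If $\rho=1$, the classical and pure rules must select $i$.

By induction, the indices $1,\dots,M$ are selected in this order, and the residual is nonzero throughout. The numbers $\varepsilon$, $d$, and $q$ do not depend on $B$. Given a large $s$, take $B:=\lfloor(s-q)/t\rfloor$. Then $\mathbf x$ is $s$-sparse, and $M=Bp\ge\lambda s$ because $p/t>\lambda$. $\square$
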